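# Near-Optimal Stepsizes for Distributed Coordinate Descent in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to the best admissible stepsizes for distributed coordinate descent one can get in a single pass over the data. The best stepsizes solve a semidefinite program, and the known formulas can miss its value by a polynomial factor. We give a randomized one-pass method with near-linear memory that comes within a factor $O(\log^2 d)$ of the optimum when the $d$ columns of the data arrive in arbitrary order. The factor is $O(\log^3(nd))$ when the $n$ rows arrive instead. Deterministic methods with comparable memory must lose a factor nearly linear in the batch size, even with polylogarithmically many passes.

**Keywords:** coordinate descent, stepsizes, streaming algorithms, Pietsch factorization.

## 1. Introduction

Consider the minimization of $f(x)+R(x)$ over $\mathbb R^d$, where $R$ is convex and separable, and $f$ is convex with
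$$f(x+h)\le f(x)+f'(x)^\top h+\tfrac12\|Ah\|^2 .$$
The data matrix $A\in\mathbb R^{n\times d}$, $d\ge2$, has columns $a_1,\dots,a_d$ and no zero row or column. Write $M=A^\top A$, and let $D^M$ be the diagonal part of $M$.

The Hydra² method of Fercoq, Qu, Richtárik and Takáč [1] divides the coordinates among $c$ nodes, $s=d/c$ to each. At every iteration each node updates $\tau$ of its coordinates, chosen uniformly at random. Let $\hat S$ be the updated set, $p=\tau/s$, and $b=c\tau=pd$ the batch size. The method needs a diagonal matrix $D$ of stepsize parameters that is *admissible*:
$$\mathbb E\,\Big\|\sum_{i\in\hat S}h_ia_i\Big\|^2\le p\,h^\top Dh\qquad\text{for all }h\in\mathbb R^d. \tag{1}$$

Its iteration bound is of order $p^{-1}\sqrt{(C_1+C_2)/\epsilon}$. Only $C_2=\frac12\sum_iD_{ii}(x_0^i-x_*^i)^2$ depends on $D$. If $w_i>0$ is an upper bound or a prior mean for $(x_0^i-x_*^i)^2$, one should therefore minimize $\sum_iw_iD_{ii}$. For the SVM dual, whose feasible set is $[0,1]^d$, one takes $w_i=1$. Replacing $a_i$ by $\sqrt{w_i}\,a_i$ reduces any weights to this case, so we define
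$$\mathrm{OPT}=\min\{\operatorname{tr}D:\ D\text{ admissible}\}.$$
An admissible $D$ has *ratio* $\alpha$ if $\operatorname{tr}D\le\alpha\,\mathrm{OPT}$.

The authors of [1] regard stepsizes as easily computable when one pass over the data suffices, and they compare several formulas. We ask: **what is the best ratio that one pass can achieve?** We allow memory for polylogarithmically many vectors of the sizes that Hydra² already stores.

We show that a polylogarithmic ratio is achievable (Theorems 1 and 2) and that randomization is essential (Theorem 3). In contrast, all four formulas of [1] can have ratio $\Omega(\sqrt b)$ on the same instance. This includes the formula that uses exact eigenvalues, so estimating $\|M\|$ would not be enough.

Further stepsize formulas appear in [2, 3]. Finding OPT is essentially the Pietsch factorization problem, which Tropp [4] solves by iterative eigenvalue optimization. That method, like the diagonal preconditioning methods of [5], accesses the matrix repeatedly. The one-pass sketches of [6, 7] have additive errors governed by the trace or Frobenius norm. Closest in technique are Price and Xun [8], who find a top eigenvector in one pass, in arbitrary order, assuming a polylogarithmic ratio between the two largest eigenvalues. We assume no gap, and we know of no earlier one-pass method with near-linear memory and subpolynomial ratio.

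## 2. The Algorithm

We first remove the sampling from the problem. Let
$$\pi=\pi(A)=\min\{\operatorname{tr}\Delta:\ \Delta\text{ diagonal},\ \Delta\succeq M\},$$
and let $\Delta_*$ attain the minimum. Since $M\preceq dD^M$, we have $\operatorname{tr}M\le\pi\le d\operatorname{tr}M$. Deleting rows or columns of $A$ does not increase $\pi$.

**Lemma 1.** Every admissible $D$ satisfies $D\succeq D^M$ and $D\succeq pM$. If $\Delta\succeq M$ is diagonal and $\operatorname{tr}\Delta\le\alpha\pi$, then $D^M+p\Delta$ is admissible for every partition of the coordinates and has ratio $1+\alpha$.

*Proof.* The first two inequalities follow from (1), by taking $h$ to be a coordinate vector and by Jensen's inequality. They give $\operatorname{tr}M\le\mathrm{OPT}$ and $p\pi\le\mathrm{OPT}$.

By [2] (see also [1]), the left side of (1) equals
$$p\,h^\top[\alpha_1D^M+\alpha_2M+\alpha_3(M-B^M)]h .$$
Here $B^M\succeq0$ is the block diagonal part of $M$ given by the partition, $\alpha_2=(\tau-1)/\max\{1,s-1\}$, $\alpha_1=1-\alpha_2$, and $\alpha_3=p-\alpha_2\ge0$. The bracketed matrix is therefore at most $D^M+pM$. ∎

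Suppose now that the columns arrive one at a time, and assume for the moment that
$$1\le M_{ii}\le d^2\quad\text{for all }i. \tag{2}$$
Let $\operatorname{tril}(M)$ be the lower triangular part of $M$, including the diagonal. Then
$$(\operatorname{tril}(M)x)_i=a_i^\top\sum_{t\le i}x_ta_t .$$
With one accumulator in $\mathbb R^n$, this entry is available as soon as column $i$ arrives. A whole chain of multiplications by $\operatorname{tril}(M)$ and by diagonal matrices can thus be performed in one pass.

Set
$$\ell=1+\lceil\log_2d\rceil,\qquad K=1600\,\ell,\qquad \eta=(2K\ell)^{-2},\qquad J=\ell/\eta .$$
Given real square matrices $N_1,\dots,N_J$, define
$$W_0(\zeta)=I,\qquad W_j(\zeta)=(I+\eta\zeta N_j)W_{j-1}(\zeta),\qquad\zeta\in\mathbb C .$$
Let $\zeta_0,\dots,\zeta_J$ be the $(J+1)$-th roots of unity, and place the corresponding matrices side by side:
$$V_j=\sqrt{\tfrac{(1-2\eta)^j}{J+1}}\;\big[\,W_j(\zeta_0)\ \cdots\ W_j(\zeta_J)\,\big]. \tag{3}$$
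Note that $V_j$ depends only on $N_1,\dots,N_j$.

**Algorithm 1**

1. Set $\Delta=dD^M$.
2. Repeat the following *phase* $\ell$ times.
   - For $j=1,\dots,J$:
     - (a) for each $i$, compute $e_i$ between one and two times the squared norm of row $i$ of $V_{j-1}$;
     - (b) set $\Delta_j=\frac12\Delta+\operatorname{Diag}(e)$;
     - (c) set $N_j=\Delta_j^{-1/2}\operatorname{tril}(M)\,\Delta_j^{-1/2}$.
   - Replace $\Delta$ by $\Delta^+=\frac1J\sum_j\Delta_j$.
3. Output $K\Delta$.

Each phase halves the current parameters, then raises them on the coordinates where the products $W_j$ grow.

The matrices $V_j$ are never formed. Each execution of Step (a) has its own standard Gaussian matrix $G\in\mathbb R^{d\times\nu}$, generated row by row, and sets
$$e_i=\frac{3}{2\nu}\,\frac{(1-2\eta)^{j-1}}{J+1}\sum_{k=0}^J\big\|(W_{j-1}(\zeta_k)G)_{i:}\big\|^2 .$$
The matrix $W_{j-1}$ depends only on the Gaussians of earlier executions, so it is independent of $G$. This use of a fresh sketch for each adaptive round is familiar from [9].

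Conditionally on the earlier Gaussians, $\frac23e_i$ is an average of $\nu$ independent positive semidefinite Gaussian quadratic forms, and its mean is the required squared norm. By Bernstein's inequality [10], its relative error exceeds $1/3$ with probability at most $2e^{-\Omega(\nu)}$. With $\nu=O(\log(d/\delta))$, all the estimates are correct with probability at least $1-\delta$.

When column $i$ arrives, we go through the phases, and the values of $j$ within each phase, in increasing order. Row $i$ of each product needs only the accumulators and the $i$-th diagonal entries already computed. Thus **all phases run during the same pass**. The number of accumulators is
$$\Lambda=O(\ell J^3\nu)=O(\log^{16}d\,\log(d/\delta)).$$

## 3. Approximation Ratio

We need two lemmas. The first is the classical bound on triangular truncation [11]. A *dyadic interval* is a set $\{k2^g+1,\dots,(k+1)2^g\}$ with integers $k,g\ge0$.

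**Lemma 2.** Let $B$ have fewer than $2^\ell$ rows. Let $B'$ keep an initial segment of each column of $B$ and be zero elsewhere. Then $\|B'\|\le\ell\|B\|$. In particular, $\|\operatorname{tril}(B)\|\le\ell\|B\|$ for square $B$.

*Proof.* An initial segment is a disjoint union of dyadic intervals, at most one of each length $1,2,\dots,2^{\ell-1}$. The entries contributed by one length form submatrices of $B$ on disjoint sets of rows and disjoint sets of columns. Their sum has norm at most $\|B\|$. Add over the lengths, and transpose for the last claim. ∎

The second lemma bounds the average of the $N_j$ by the growth of their ordered product. It is a relative of the Kallman–Rota inequality for dissipative operators [12], and the complex parameter in an ordered product is suggested by [13]. What matters here is that the factors may all be different and may be chosen adaptively.

**Lemma 3.** Let $\ell\ge2$ and $J=\ell/\eta$ be integers, with $0<\eta\le1/4$. Suppose that $N_j+N_j^\top\succeq0$ and $\eta\|N_j\|^2\le1$ for all $j$. If $\|V_J\|_F^2\le2^{5\ell}$, then
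$$\frac1J\sum_{j=1}^J(N_j+N_j^\top)\preceq1600\,\ell\,I .$$

*Proof.* Fix a real unit vector $v$ and put
$$\psi(\zeta)=e^{-\ell\zeta^2/2}\,v^\top W_J(-\zeta)v .$$
For real $\zeta\ge0$ the hypotheses give
$$\|I-\eta\zeta N_j\|^2\le1+\eta^2\zeta^2\|N_j\|^2\le e^{\eta\zeta^2}.$$
Hence $|\psi|\le1$ on $[0,\infty)$.

Write $W_J(\zeta)=\sum_{i=0}^JF_i\zeta^i$. Parseval's identity on the roots of unity gives
$$\sum_i\|F_i\|_F^2=(1-2\eta)^{-J}\|V_J\|_F^2\le e^{4\ell}2^{5\ell}.$$
On the disc $|\zeta|\le1/2$ we therefore have $|\psi|\le2e^{17\ell/8}2^{5\ell/2}\le2^k$, where $k=7\ell$.

By Cauchy's estimates, the $i$-th Taylor coefficient of $\psi$ has modulus at most $2^{k+i}$. On $[0,1/4]$, the terms of degree above $k$ thus sum to at most $1$ in modulus. The Taylor polynomial of degree $k$ is consequently bounded by $2$ there.

Markov's polynomial inequality says that a real polynomial of degree at most $k$, bounded by $B$ on an interval of length $\lambda$, has derivative bounded by $2k^2B/\lambda$ on it. So
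$$\frac{\ell}{J}\sum_jv^\top N_jv=|\psi'(0)|\le16k^2=784\,\ell^2 ,$$
which proves the lemma. ∎

To control $E_j=\|V_j\|_F^2$, let $\Omega$ be the unitary block diagonal matrix with blocks $\zeta_0I,\dots,\zeta_JI$. By (3),
$$V_j=\sqrt{1-2\eta}\,(V_{j-1}+\eta N_jV_{j-1}\Omega).$$
If $\eta\|N_j\|^2\le1$, expanding the square and using $(1-2\eta)(1+\eta)\le1-\eta$ gives
$$E_j\le(1-\eta)E_{j-1}+2\eta\,\big|\operatorname{tr}(V_{j-1}^*N_jV_{j-1}\Omega)\big|. \tag{4}$$

We can now prove our main result.

**Theorem 1.** There is a randomized algorithm that reads the columns of $A$ once, in any fixed order, and with probability at least $1-\delta$ returns admissible stepsizes of ratio $O(\log^2d)$. It stores $O(\Lambda n+d)$ real numbers and performs $O(\Lambda\operatorname{nnz}(A))$ arithmetic operations. If the columns have unit norm, it fixes $D_{ii}$ as soon as column $i$ is read.

*Proof.* Assume (2), and that all estimates in Step (a) are correct. We claim that a phase starting with $M\preceq K\Delta$ ends with
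$$M\preceq K\Delta^+,\qquad\operatorname{tr}\Delta^+\le\tfrac12\operatorname{tr}\Delta+4\ell\pi. \tag{5}$$

Since $\Delta_j\succeq\Delta/2$, Lemma 2 gives $\|N_j\|\le2K\ell$, that is, $\eta\|N_j\|^2\le1$. Moreover,
$$N_j+N_j^\top\succeq\Delta_j^{-1/2}M\Delta_j^{-1/2}\succeq0. \tag{6}$$

By Step (b), every row of $X=\Delta_j^{-1/2}V_{j-1}$ has norm at most $1$. Using Lemma 2 again,
$$|\operatorname{tr}(V_{j-1}^*N_jV_{j-1}\Omega)|
\le\|\Delta_*^{1/2}X\|_F^2\;\big\|\operatorname{tril}(\Delta_*^{-1/2}M\Delta_*^{-1/2})\big\|\le\ell\pi .$$
As $E_0\le\operatorname{tr}M\le\pi$, induction in (4) gives $E_j\le2\ell\pi$ for every $j$. Hence $\sum_ie_i\le4\ell\pi$ at each step, which proves the second part of (5).

We also have $E_J\le2\ell d^4\le2^{5\ell}$, so Lemma 3 applies. Put $H=\frac1J\sum_j\Delta_j^{-1/2}$. By convexity and (6),
$$\|AHv\|^2\le\frac1J\sum_j\|A\Delta_j^{-1/2}v\|^2\le K\|v\|^2\qquad\text{for all }v .$$
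Thus $M\preceq KH^{-2}$. Convexity of $x\mapsto x^{-2}$ on each diagonal entry gives $H^{-2}\preceq\Delta^+$. This proves (5).

Initially $M\preceq K\Delta$ and $\operatorname{tr}\Delta\le d\pi$. After $\ell$ phases, $\operatorname{tr}\Delta\le\pi+8\ell\pi$. The output therefore dominates $M$ and has trace at most $9K\ell\pi$. Its $i$-th entry is computed when column $i$ arrives. The argument also holds for a stream of fewer than $d$ columns.

It remains to remove (2). Put column $i$ in class $k$ if $d^{2k}\le M_{ii}<d^{2k+2}$. Keep a rescaled copy of Algorithm 1 running for classes $k_{\max}$ and $k_{\max}-1$, where $k_{\max}$ is the largest index seen so far. The two classes that are active at the end have been processed in full.

Give every other column the value $dM_{ii}$. These values dominate the corresponding block of $M$, and they sum to at most $\max_iM_{ii}\le\pi$. A positive semidefinite matrix with three diagonal blocks is at most three times its block diagonal part. Tripling all the values thus gives $\Delta\succeq M$ with trace $O(\ell^2\pi)$. Lemma 1 completes the proof. ∎

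**Remark.** The theorem is stated in real arithmetic, but little precision is needed. The squared norms in Step (a) are at least $e^{-4\ell}$ and are needed only to constant relative accuracy. The products amplify errors by at most $(1+\sqrt\eta)^J=e^{O(\ell^3)}$. Polylogarithmically many bits per number therefore suffice under (2).

## 4. Stepsizes from a Pass over the Rows

The new formula of [1] is naturally evaluated row by row, so we treat this order too. No column is now complete before the pass ends, and the parameters must change as the rows arrive.

Take $\ell=1+\lceil\log_2(nd)\rceil$, $K=1600\ell$, $\eta=(2K\ell^3)^{-2}$ and $J=\ell/\eta$. A *schedule* is a family of positive numbers $q_i(t)$, $i\le d$, $t\le n$, that is nonincreasing in $t$. It defines the $n\times n$ matrix
$$S[q]_{tu}=\sum_iA_{ti}A_{ui}\,q_i(\max\{t,u\}),$$
which is linear in $q$. Let $a_i(\theta)$ be column $a_i$ with all entries outside the initial segment $\{t:q_i(t)>\theta\}$ set to zero. Then
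$$S[q]=\sum_i\int_0^\infty a_i(\theta)a_i(\theta)^\top d\theta\succeq0. \tag{7}$$

**Lemma 4.** If $\|S[q]\|\le K$, then $M\preceq K\operatorname{Diag}(q(n))^{-1}$. If $q'\le q$ are schedules, then $\|S[q']\|\le\ell^2\|S[q]\|$.

*Proof.* Keeping only $\theta<q_i(n)$ in (7) gives $S[q]\succeq A\operatorname{Diag}(q(n))A^\top$, which proves the first claim.

The integrands in (7) are step functions. On a common refinement of their steps, we can write $S[q]=BB^\top$ and $S[q']=B'B'^\top$, with $B$ and $B'$ related as in Lemma 2. ∎

For a complex matrix $V$ with $n$ rows and an interval $I$, put $Z_{i,I}=\sum_{t\in I}A_{ti}V_{t:}$. Define
$$g_i(t)=\Big(\ell\sum_{\text{dyadic }I\subseteq[1,t]}\|Z_{i,I}\|^2\Big)^{1/2}.$$
These quantities replace the squared row norms of Step (a).

**Lemma 5.** We have $\sum_ig_i(n)\le\ell\sqrt\pi\,\|V\|_F$. If a schedule satisfies $q_i(t)g_i(t)\le1$ for all $i,t$, and $\Omega$ is unitary, then
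$$|\operatorname{tr}(V^*\operatorname{tril}(S[q])V\Omega)|\le2\sum_ig_i(n).$$

*Proof.* Choose row vectors $X_{i,I}$ with $\sum_I\|X_{i,I}\|^2\le1$ and $\sum_I\langle Z_{i,I},X_{i,I}\rangle=g_i(n)/\sqrt\ell$. Let $X_I$ be the matrix with rows $X_{i,I}$. Then $\sum_I\|AX_I\|_F^2\le\operatorname{tr}\Delta_*=\pi$. Each $t$ lies in at most $\ell$ of the intervals, so
$$\sum_i\frac{g_i(n)}{\sqrt\ell}=\sum_I\langle V_{I:},A_{I:}X_I\rangle\le\sqrt\ell\,\|V\|_F\sqrt\pi .$$

For the second claim, put
$$\kappa_i(m)=\sum_{u\le t\le m}A_{ti}A_{ui}\langle V_{t:},V_{u:}\Omega\rangle .$$
Split $[1,m]$ into its at most $\ell$ maximal dyadic intervals. The pairs $(u,t)$ fall into three groups.

- Pairs in different maximal intervals contribute at most $\frac{\ell-1}2\sum\|Z_{i,I}\|^2$ in modulus, with the sum over the maximal intervals.
- Every other pair with $u<t$ is separated by a unique pair of sibling dyadic intervals. These contribute at most $\frac12\sum\|Z_{i,I}\|^2$, with the sum over the nonmaximal intervals.
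- Pairs with $u=t$ contribute at most $\sum\|Z_{i,I}\|^2$, with the sum over singletons.

Hence $|\kappa_i(m)|\le g_i(m)^2$. If $m$ is the last index with $q_i(m)>\theta$, then $g_i(m)\le\min\{1/\theta,g_i(n)\}$. By (7), the trace is at most
$$\sum_i\int_0^\infty\min\{\theta^{-2},g_i(n)^2\}\,d\theta=2\sum_ig_i(n)$$
in modulus. ∎

**Theorem 2.** There is a randomized algorithm that reads the rows of $A$ once, in any fixed order, stores $d\cdot\operatorname{polylog}(nd/\delta)$ real numbers, and with probability at least $1-\delta$ returns admissible stepsizes of ratio $O(\log^3(nd))$.

*Proof.* First suppose that there are at most $n$ rows, with squared norms in $[1,nd]$. We write $q(n)$ for the final value of a schedule. Note that $1\le\pi\le(nd)^2$.

Start from the constant schedule $q=1/(n^2d)$, for which $\|S[q]\|\le1$. A phase is now as follows. At step $j$, form $g$ from $V_{j-1}$, and take a nondecreasing estimate $\hat g$ with $g\le\hat g\le2g$. Set
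$$q^{(j)}_i(t)=\Big(\frac1{2q_i(t)}+\hat g_i(t)\Big)^{-1},\qquad N_j=\operatorname{tril}(S[q^{(j)}]).$$
The phase returns $q^+=\frac1J\sum_jq^{(j)}$.

Suppose $\|S[q]\|\le K$. Since $q^{(j)}\le2q$, Lemmas 2 and 4 give $\|N_j\|\le2K\ell^3$. Also $N_j+N_j^\top\succeq S[q^{(j)}]\succeq0$. By (4) and Lemma 5,
$$E_j\le(1-\eta)E_{j-1}+4\eta\ell\sqrt{\pi E_{j-1}} .$$
Starting from $E_0\le\pi$, induction gives $E_j\le16\ell^2\pi\le2^{5\ell}$.

Lemma 3 and the linearity of $S$ now give $\|S[q^+]\|\le K$. Convexity of $1/x$ and Lemma 5 give
$$\sum_i\frac1{q_i^+(n)}\le\frac12\sum_i\frac1{q_i(n)}+8\ell^2\pi .$$
After $2\ell$ phases this sum is at most $17\ell^2\pi$. By Lemma 4, the matrix $K\operatorname{Diag}(q(n))^{-1}$ dominates $M$, and its trace is $O(\ell^3\pi)$.

For the implementation, note that
$$(N_jx)_t=\sum_iA_{ti}\,q_i^{(j)}(t)\sum_{u\le t}A_{ui}x_u$$
needs one accumulator in $\mathbb R^d$ and only the current values of the schedule. The quantity $g_i(t)^2$ is a sum of squared norms of combinations of the first $t$ rows of $V_{j-1}$. A fresh Gaussian sketch estimates it as in Section 2, with a union bound over $i$ and $t$, and the estimate is nondecreasing in $t$. Besides running totals, we store the sketched $Z_{i,I}$ only for the at most $\ell$ unfinished dyadic intervals. All phases again run in one pass.

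For general row norms, form classes by powers of $nd$ in the squared norm, and process the top two consecutive classes as in Theorem 1. Let $\gamma$ be the total squared norm of the other rows. Their Gram matrix is at most $\gamma I$, and $d\gamma\le\max_t\|A_{t:}\|^2\le\pi$. Add the three diagonal matrices and apply Lemma 1. ∎

## 5. Existing Stepsizes and Lower Bounds

### 5.1 Known formulas

Four choices $D^1,\dots,D^4$ are compared in [1]. The last three are scalar multiples of $D^M$. The first is
$$D^1_{ii}=\sum_t\gamma_tA_{ti}^2,\qquad\gamma_t=p\omega_t+\alpha_1-\alpha_3\,\omega_t/\omega_t',$$
where row $t$ has $\omega_t$ nonzeros, spread over $\omega'_t$ nodes. Since $\omega_t\le s\omega_t'$ and $s\alpha_3=\alpha_1$,
$$p\omega_t\le\gamma_t\le1+p\omega_t. \tag{8}$$
Thus $D^1$ always has ratio $b+1$. This is nearly attained by an orthogonal $A$ without zero entries, for which $D^1\succeq bI$ while $I$ is admissible.

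### 5.2 Lower bounds

No deterministic formula does substantially better. The proof adapts the rectangle argument for multiparty disjointness [14] to subspaces. A direction shared by many players also appears in the lower bound for mergeable summaries in [8].

**Theorem 3.** Let $n\ge b$. Let $N$ be the length of the arriving vectors, so that $N=n$ for columns and $N=d$ for rows. Suppose a deterministic algorithm makes $P$ passes, keeps $m\ge1$ bits between arrivals, and computes from its final state admissible stepsizes of ratio $\alpha$ for every $A$. Then
$$\alpha=\Omega\big(\min\{b,\ Nb/(Pm)\}\big).$$

*Proof.* Let $t\ge16$ be an integer such that $r=\lfloor b/t\rfloor$ exceeds a large absolute constant and $Pm\le c_0Nr$, where $c_0$ is a small absolute constant. We show that $\alpha=\Omega(t)$. The largest such $t$ gives the theorem; if there is none, $\alpha\ge1$ suffices.

*The inputs.* Let $O_1,\dots,O_t$ be independent uniformly random $N\times r$ matrices with orthonormal columns. Stream their $tr$ columns in order, repeating each nearly equally often to fill $A$. If $\lambda\ge1$ is the mean multiplicity, all multiplicities lie in $[\lambda/2,2\lambda]$.

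Realize the range of $O_j$ as that of a Gaussian matrix $G_j$. By the standard singular value bounds [10], with probability at least $1/2$ we have $\|[G_1\cdots G_t]\|\le3\sqrt N$, and every $G_j$ has least singular value at least $\sqrt N/2$. On this event $\|\sum_jO_jO_j^\top\|\le36$. Lemma 1 then gives
$$\mathrm{OPT}\le\operatorname{tr}M+b\|M\|\le73\,b\lambda .$$

*A large product set.* Record the state after each of the $t$ blocks in each pass. Inputs with the same record form a product set and have the same output. Hence some product set $\mathcal R_1\times\dots\times\mathcal R_t$ of measure at least $2^{-Ptm-1}$ has a common output $D$ with $\operatorname{tr}D\le73\alpha b\lambda$. At least half of the $\mathcal R_j$ have measure at least $2^{-2Pm-1}$. Call these indices large.

*A shared direction.* Call a unit vector $y\in\mathbb R^k$ *spread* if $\|y\|_1\ge\sqrt k/2$. A uniform unit vector is spread with probability $1-e^{-\Omega(k)}$. Let
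$$\mathcal W_j=\{Oy:\ O\in\mathcal R_j,\ y\text{ spread}\}.$$
Generate a uniform $O$ as a random orthonormal basis of the span of independent uniform unit vectors $w_1,\dots,w_r$. Each $O^\top w_k$ is uniform on the sphere and independent of $O$. Given $O$, all $r$ of them are therefore spread with probability at least $1/2$. For large $j$, the spherical measure $\mu$ thus satisfies
$$\mu(\mathcal W_j)^r\ge2^{-2Pm-2}.$$

So $\mu(\mathcal W_j)\ge2^{-4c_0N}$. For small $c_0$, concentration on the sphere [10] shows that the $\frac14$-neighbourhood of $\mathcal W_j$ has measure at least $1/2$. By averaging, some spread $v\in\mathbb R^N$ lies in at least $t/8$ of these neighbourhoods. Choose the witnessing $O_j$ for these indices, and any $O_j\in\mathcal R_j$ for the others. The output on this input $A$ is still $D$.

By Lemma 1, $\operatorname{tr}D\ge p\|Ax\|^2$ for every $x\in\{\pm1\}^d$.

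- For columns, take $x=\operatorname{sign}(A^\top v)$. Each witness has $\|O_j^\top v\|_1\ge\sqrt r/4$, so $\|Ax\|\ge\|A^\top v\|_1\ge\lambda t\sqrt r/64$. Here $\lambda tr=d$.
- For rows, take $x=\operatorname{sign}(v)$. Each witness has $\|O_j^\top x\|\ge\sqrt d/4$, so $\|Ax\|^2\ge\lambda td/256$.

In both cases $\operatorname{tr}D\ge tb\lambda/4096$, which gives $\alpha=\Omega(t)$. ∎

For methods that commit to each stepsize immediately, as Algorithm 1 does, a logarithmic loss is unavoidable whatever the memory.

**Theorem 4.** Suppose a randomized method reads unit columns, fixes $D_{ii}$ on reading column $i$, and on every input returns admissible stepsizes of ratio $\alpha$ with probability at least $0.9$. Then $\alpha\ge\frac1{10}\lfloor\frac12\log_2b\rfloor$.

*Proof.* Let $A^{(k)}$ consist of $k$ copies of a fixed unit vector in $\mathbb R^d$, followed by $d-k$ orthonormal vectors orthogonal to it. The diagonal matrix with $k$ entries $1+pk$ and all other entries $1$ is admissible. So $\mathrm{OPT}\le d+pk^2\le2pk^2$ when $k\ge d/\sqrt b$.

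Run the method on $A^{(d)}$. Its first $k$ outputs have the same law as on $A^{(k)}$. For each power of two $k\in[d/\sqrt b,d]$, Cauchy–Schwarz therefore gives, with probability at least $0.9$,
$$\sum_{k/2<i\le k}\frac1{D_{ii}}\ge\frac{(k/2)^2}{2\alpha pk^2}=\frac1{8\alpha p}.$$
With probability at least $0.8$, this holds and $D$ is also admissible for $A^{(d)}$. Admissibility implies $D\succeq p\mathbf 1\mathbf 1^\top$, and hence $\sum_i1/D_{ii}\le1/p$. There are at least $\lfloor\frac12\log_2b\rfloor$ values of $k$. Summing over them and taking expectations on the event of admissibility proves the claim. ∎

## 6. Comparison of Old and New Stepsizes

Let $D^5$ denote the output of Theorem 1 or Theorem 2. The next lemma shows that no selection among the old formulas can match its ratio.

**Lemma 6.** For $b\ge4$ there is an $A$ on which the entrywise minimum of $D^1$ and any admissible multiples of $D^M$ has trace at least $(\sqrt b/12)\,\mathrm{OPT}$.

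*Proof.* Let $k=\lfloor d/\sqrt b\rfloor$. Take $A$ block diagonal. Its first block is an orthogonal matrix of order $d-k\ge d/2$ without zero entries, and its second is a row of $k$ ones.

Then $D^M=I$, and Lemma 1 gives $\mathrm{OPT}\le d+p(d+k^2)\le3d$. An admissible $\beta I$ has $\beta\ge pk\ge\sqrt b/2$. By (8), $D^1_{ii}\ge b/2$ on the first block. The minimum is thus at least $\sqrt b/2$ on at least $d/2$ coordinates. ∎

The new stepsizes can also be combined with any old ones. Admissibility has the form $D\succeq Q$ for a fixed $Q\succeq0$, and $Q$ is at most twice its block diagonal part for any split into two blocks. Hence $2\min\{D^1,D^5\}$, taken entrywise, is admissible. It keeps the polylogarithmic ratio and exceeds $D^1$ by at most a factor of two in each coordinate.

For the SVM dual, where $C_2\le\frac12\operatorname{tr}D$, one pass over the columns gives a Hydra² iteration bound within a factor $O(\log d)$ of the best bound of this form. With $D^1$ the corresponding loss can be of order $\sqrt b$.

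These results are asymptotic. The constants and the power of the logarithm in $\Lambda$ are far too large for direct use, and we report no experiments. For methods that commit immediately and use near-linear memory, with $b=d^{\Omega(1)}$, the best ratio lies between order $\log d$ and order $\log^2d$. We have not determined it exactly.
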